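# A Four Moment Theorem in Total Variation for All Sample Eigenvectors along $N^{1-\delta}$ Directions, for Smooth Entry Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=N^{-1}\Sigma^{1/2}XX^\top\Sigma^{1/2}$, where $X$ is $n\times N$, $n=O(N)$, and $\Sigma$ is well conditioned apart from at most $N^{1-\delta}$ arbitrary eigenvalues. The entries of $X$ are real and i.i.d., with a regular smooth density and all moments finite. We study the joint law of all eigenvalues of $S_n$ and the projections of all its eigenvectors onto a given subspace of dimension at most $N^{1-\delta}$. These data determine $\operatorname{tr}f(S_n)B$ for every function $f$ and every $B$ that is scalar off the subspace. We prove that, in total variation, this law depends asymptotically on only four moments of the entries. If the third moments agree and the fourth do not, the whole difference is an explicit random rescaling of the rows of $X$. The conclusion fails for subspaces of dimension proportional to $N$. For $\Sigma=I$, $n\asymp N$ and coordinate subspaces, the third moment is invisible up to dimension $N^{1/2-\delta}$, and its absolute value is detectable beyond $N^{1/2}$. As an application, for entries with zero skewness and nonnegative excess kurtosis, random rotations calibrate every invariant test of a spiked eigenspace, for up to $N^{1-\delta}$ spikes of any size.

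**MSC classes:** Primary 60B20, 62H10; secondary 62H15.

**Keywords:** Sample covariance matrix, eigenvectors, generalized linear spectral statistics, total variation, rotation test.

## 1. Introduction

Inference on the eigenstructure of a covariance matrix is simplest for Gaussian data. The sample covariance matrix is then Wishart, and its symmetries give exact information about all eigenvalues and eigenvectors at once. For other data these symmetries are lost. When the dimension $n$ is comparable to the sample size $N$, each statistic has usually required a limit theorem of its own.

For eigenvalues, Bai and Silverstein [2] proved the central limit theorem (CLT) for linear spectral statistics, and Tao and Vu [22] showed that local statistics depend only on four moments of the entries. For eigenvectors, a question going back to Silverstein [21] asks in what sense the eigenvector matrix resembles its Gaussian counterpart. CLTs for $b^\top f(S_n)b$ were obtained in [1, 19, 25]. The limiting laws of eigenvector components were found in [6, 7, 10, 15, 23] for Wigner and covariance matrices; see [5] for a recent quantitative version and [4] for spiked models.

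Our starting point is the work of Hu, Yang and Han [13]. For

$$S_n=N^{-1}YY^\top,\qquad Y=\Sigma^{1/2}X,$$

they introduced the generalized linear spectral statistics (GLSS) $\operatorname{tr}f(S_n)B$. They proved a joint CLT for finitely many analytic $f$ and a matrix $B$ of any rank, and used it to test eigenspaces. The entry distribution enters their limit only through its fourth moment.

The purpose of this paper is to decide whether such universality holds for *all* the information carried by GLSS, including individual eigenvectors and data-dependent choices of $f$. For a subspace of dimension $r$, this information consists of about $nr$ real numbers. We compare their joint laws in total variation for $r$ up to $N^{1-\delta}$.

Three earlier results are closest to ours. First, the four moment theorem for eigenvectors [23] treats smooth functions of $n^{c}$ components, with $c$ small; here there can be of order $N^{2-\delta}$ components, and the function is only measurable. Second, Chatterjee [9] obtained total variation bounds for a single smooth linear statistic. Third, Bubeck and Ganguly [8] treat the whole matrix $S_n$ in total variation, when $N\gg n^3$ up to logarithms. We know of no published comparison of all sample eigenvectors in total variation when $n\asymp N$.

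The contributions, all for smooth entry distributions (Assumption 2.1), are as follows.

- We prove a four moment theorem in total variation for $r\le N^{1-\delta}$. Only upper and lower bounds on most eigenvalues of $\Sigma$ are needed. When the third moments agree, we also identify the effect of unequal fourth moments (Theorem 2.2).
- We show that the range of $r$ is optimal up to the factor $N^{\delta}$. For $\Sigma=I$ and coordinate subspaces we locate a second threshold, $N^{1/2}$, for the third moment (Theorem 2.3 and Proposition 2.4).
- For zero skewness and nonnegative excess kurtosis, we calibrate every invariant test of a spiked eigenspace without estimating the spikes or the kurtosis (Theorem 3.1).

Our assumptions on the entries are stronger than those of [13], and we do not treat a general $B$ of full rank.

Section 2 states the main results, and Section 3 gives the application. All proofs are in the supplementary Sections A–E.

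**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The latter is also used for tensors. The matrices $G,G_0,G_1$ are independent and have i.i.d. $\mathcal N(0,1)$ entries. A family of variables has *bounded moments* if each absolute moment is bounded uniformly in $N$. An event has *overwhelming probability* if its complement has probability $O(N^{-q})$ for every $q$. We write $x\prec y$ if, for each $\epsilon>0$, $|x|\le N^\epsilon y$ with overwhelming probability.

## 2. Universality Results for GLSS

### 2.1. Some preliminaries on invariant statistics

Let $Q$ be a deterministic $n\times r$ matrix with orthonormal columns.

**Definition 2.1.** A Borel function $h$ on $\mathbb R^{n\times N}$ is *invariant* if $h(O_1YO_2^\top)=h(Y)$ for all $O_2\in O(N)$ and all $O_1\in O(n)$ with $O_1Q=Q$. For random matrices $Y,Y'$, put

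$$d_Q(Y,Y')=\sup\{|\mathbb Eh(Y)-\mathbb Eh(Y')|:\ h\text{ invariant},\ 0\le h\le1\}.$$

Let $\mathcal S_Q(Y)$ list the eigenvalues $\lambda$ of $S_n$, their multiplicities, and the matrices $Q^\top\Pi_\lambda Q$, where $\Pi_\lambda$ is the spectral projection. For a simple eigenvalue with eigenvector $u$, the last item is $Q^\top u$ up to sign. Every function of $\mathcal S_Q$ is invariant. Hence $d_Q$ bounds the total variation distance between the laws of $\mathcal S_Q(Y)$ and $\mathcal S_Q(Y')$. In particular, it controls the joint law of

$$\big\{\operatorname{tr}f(S_n)B:\ f\text{ Borel},\ B=\alpha I+QB_0Q^\top,\ \alpha\in\mathbb R,\ B_0\in\mathbb R^{r\times r}\big\}.$$

### 2.2. Main theoretical results

Fix $\delta\in(0,1)$ and $C_0\ge1$. Let $X$ and $X'$ be $n\times N$ matrices with i.i.d. real entries of laws $\nu$ and $\nu'$, whose moments are $m_k$ and $m_k'$.

**Assumption 2.1.** Each of $\nu,\nu'$ has mean zero, variance one, all moments finite, and a $C^\infty$ density $p$ such that $\int_{\{p>0\}}|p^{(k)}/p|^q\,p<\infty$ for all $k,q\ge1$.

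**Assumption 2.2.** We have $n\le C_0N$ and $r\le N^{1-\delta}$. The matrix $\Sigma\succeq0$ is deterministic, and all but at most $N^{1-\delta}$ of its eigenvalues lie in $[C_0^{-1},C_0]$.

Assumption 2.1 holds for standardized logistic and Gumbel laws and for finite Gaussian mixtures. Some smoothness is necessary: for discrete entries $\mathcal S_Q$ takes only countably many values.

**Theorem 2.2.** [$r\le N^{1-\delta}$.] *Suppose that Assumptions 2.1 and 2.2 hold, that $m_3=m_3'$, and that $\mu=m_4-m_4'\ge0$. Let $D=\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_n})$, where the $\ell_a$ are i.i.d. $\mathcal N(-\frac{\mu}{4N},\frac{\mu}{4N})$ and independent of $X'$. Then*

$$d_Q\big(\Sigma^{1/2}X,\ \Sigma^{1/2}DX'\big)\le CN^{-\delta/1000},$$

*where $C$ depends only on $\nu,\nu',\delta,C_0$. In particular:*

*(i) If the first four moments agree, then $d_Q(\Sigma^{1/2}X,\Sigma^{1/2}X')\le CN^{-\delta/1000}$.*

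*(ii) If $m_3=0$ and $m_4\ge3$, the law of $\mathcal S_Q(\Sigma^{1/2}X)$ is within this total variation distance of its law for Gaussian data with the random population matrix $\Sigma^{1/2}D^2\Sigma^{1/2}$, where $\mu=m_4-3$.*

The exponent has not been optimized. In the next two statements, $\Sigma=I$, $n/N\to c\in(0,\infty)$, $Q=(e_1,\dots,e_r)$, and Assumption 2.1 holds.

**Theorem 2.3.** [$r\le N^{1/2-\delta}$.] *If $m_4=m_4'$ and $r\le N^{1/2-\delta}$, then $d_Q(X,X')\le CN^{-\delta/1000}$, whatever the third moments are.*

**Proposition 2.4.** [Sharpness.]

*(i) If $m_4=m_4'$, $m_6\ne m_6'$ and $\liminf r/N>0$, then $\liminf d_Q(X,X')>0$.*

*(ii) If $|m_3|\ne|m_3'|$ and $r/\sqrt N\to\infty$, then $d_Q(X,X')\to1$.*

*(iii) If $m_4\ne m_4'$ and $r\to\infty$, then $d_Q(X,X')\to1$.*

**Remark 2.1.** The proof uses no optimal local law and no level repulsion. We round the singular values of the data to a coarse grid. The rounded matrix is fixed by a large group of rotations that also fix $Q$. The rounding error is very large in Frobenius norm, but the Poincaré inequality on this group charges only for its operator norm. This yields a small power of $N$ in bounds on derivatives (Sections A and B). Rotations of pairs of observations then amplify that gain (Section C).

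### 2.3. Two explicit examples

**Example 1.** Let $\Sigma=I$, $n\le N$ and $r\le N^{1-\delta}$, and let $\nu$ satisfy Assumption 2.1 with $m_3=0$ and $m_4=3$. Let $U$ be the eigenvector matrix of $S_n$, with independent uniform signs on its columns. Take $\nu'$ Gaussian in Theorem 2.2. Up to $CN^{-\delta/1000}$ in total variation, *$Q^\top U$ is distributed as $r$ full rows of a Haar orthogonal matrix, independent of all the eigenvalues.* This answers Silverstein's question in a strong form for these laws. By Proposition 2.4(i), it cannot hold for the whole of $U$ when $n\asymp N$ and $m_6\ne15$.

**Example 2.** In the Gaussian mixture of Theorem 2.2(ii), put $\widetilde B=\Sigma^{1/2}B\Sigma^{1/2}$ with $B$ symmetric. Since $\mathbb ED^2=I$ and $\operatorname{Var}(D_{aa}^2)=e^{\mu/N}-1$, conditioning on $D$ gives

$$N\operatorname{Var}(\operatorname{tr}S_nB)=\Big(2\operatorname{tr}\widetilde B^2+\mu\sum_a\widetilde B_{aa}^2\Big)\big(1+O(N^{-1})\big).$$

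This agrees with Example 2 of [13]. The fourth-cumulant term there is the variance contributed by $D$.

## 3. Application to Eigenspace Testing on Spiked Covariance Matrices

Let $\Sigma=I+\sum_{i\le r}d_iv_iv_i^\top$, with orthonormal $v_i$ and $d_i>0$. For a given projection $\mathcal Z_0=QQ^\top$, consider

$$H_0:\ \sum_{i\le r}v_iv_i^\top=\mathcal Z_0 .$$

The functional projection statistic of [13] is $\operatorname{tr}f(S_n)(I-\mathcal Z_0)$ minus a function of the eigenvalues. Its normal limit is proved for a fixed analytic $f$ and bounded spikes, and it involves $m_4$. A version for elliptical data is given in [24].

That statistic is invariant. So are its maximum over a countable family of functions $f$, and any function of the overlaps $u_i^\top\mathcal Z_0u_i$. We calibrate an arbitrary invariant statistic $T$ by a rotation test in the sense of Langsrud [17]. For $V\in O(N)$, put

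$$Y^V=(I-\mathcal Z_0)Y+\mathcal Z_0YV .$$

Draw independent Haar matrices $V_1,\dots,V_L$. Let $(L+1)\hat p$ be the rank of $T(Y)$, in decreasing order, among $T(Y),T(Y^{V_1}),\dots,T(Y^{V_L})$, with ties broken at random.

**Theorem 3.1.** *Let $n/N\to c\in(0,\infty)$, and let $\nu$ satisfy Assumption 2.1 with $m_4\ge3$. Suppose that either*

*(a) $m_3=0$ and $r\le N^{1-\delta}$, or*

*(b) $\mathcal Z_0$ is a coordinate projection and $r\le N^{1/2-\delta}$.*

*Then under $H_0$,*

$$\mathbb P(\hat p\le\alpha)-\frac{\lfloor\alpha(L+1)\rfloor}{L+1}\to0,$$

*uniformly in the invariant statistic $T$, in $L$, in $\alpha\in[0,1]$, and in $d_1,\dots,d_r$.*

**Remark 3.1.** The spikes may be subcritical, critical or divergent, with any multiplicities. The statistic need not have a limit law.

## Supplementary Material

### A. Approximate stabilizers

Let $h$ be invariant with $|h|\le1$, let $0<s\le1$, and put $g(Y)=\mathbb Eh(Y+\sqrt s\,G)$. Then $g$ is smooth and invariant. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give

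$$\|\nabla^kg(Y)\|_F^2\le k!\,s^{-k}\qquad\text{for every }Y. \tag{A.1}$$

We use two standard consequences of the logarithmic Sobolev inequality for Haar measure on $SO(m)$, $m\ge3$, with the Frobenius metric [18, Chapter 5]:

$$\operatorname{Var}\varphi\le\frac Cm\,\mathbb E|\nabla\varphi|^2,\qquad \mathbb Ee^{\varphi-\mathbb E\varphi}\le\exp\Big(\frac Cm\sup|\nabla\varphi|^2\Big). \tag{A.2}$$

A *block system* is a finite family of pairs $U_\alpha\in\mathbb R^{n\times m}$, $V_\alpha\in\mathbb R^{N\times m}$ with the following properties. Each matrix is zero or has orthonormal columns. The ranges of the $V_\alpha$ are mutually orthogonal. The ranges of $Q$ and the $U_\alpha$ are mutually orthogonal. For $O=(O_\alpha)$ with $O_\alpha\in SO(m)$, define

$$O^L=I+\sum_\alpha U_\alpha(O_\alpha-I)U_\alpha^\top,\qquad O^R=I+\sum_\alpha V_\alpha(O_\alpha-I)V_\alpha^\top .$$

Then $O\cdot Y=O^LY(O^R)^\top$ is an orthogonal action that preserves $g$. It extends to tensors $\mathcal T\in(\mathbb R^{n\times N})^{\otimes k}$.

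**Lemma A.1.** *Suppose that $Y=Y^\sharp+M$, where $O\cdot Y^\sharp=Y^\sharp$ for all $O$, and $\|M\|^2\le\vartheta^2m$ with $0<\vartheta\le1$. Let the $\widetilde O_\alpha$ be independent, equal to $I$ with probability $\vartheta$ and Haar otherwise. Then for every $\mathcal T$,*

$$\langle\nabla^kg(Y),\mathcal T\rangle^2\le C_ks^{-3k}\,\mathbb E\langle\mathcal T,\widetilde O\cdot\mathcal T\rangle .$$

*Proof.* Let $O$ be Haar, and put $\varphi(O)=\nabla^kg(O\cdot Y)$ and $\psi(O)=O\cdot\mathcal T$. By invariance, $\langle\nabla^kg(Y),\mathcal T\rangle=\langle\varphi(O),\psi(O)\rangle$ for every $O$.

Write $\varphi=\sum_J\varphi_J$ and $\psi=\sum_J\psi_J$ for the Hoeffding decompositions [11] in the independent variables $O_\alpha$. Thus $\varphi_J=\prod_{\alpha\in J}(1-\mathbb E_\alpha)\prod_{\alpha\notin J}\mathbb E_\alpha\,\varphi$, where $\mathbb E_\alpha$ integrates out $O_\alpha$. The function $\psi$ is a sum of terms that each involve at most $2k$ blocks, so $\psi_J=0$ for $|J|>2k$. By Cauchy–Schwarz,

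$$\langle\nabla^kg(Y),\mathcal T\rangle^2\le\Big(\sum_{|J|\le2k}\vartheta^{-|J|}\mathbb E\|\varphi_J\|_F^2\Big)\Big(\sum_J\vartheta^{|J|}\mathbb E\|\psi_J\|_F^2\Big).$$

The product $O\widetilde O$ keeps each coordinate of $O$ with probability $\vartheta$ and resamples it otherwise. The second factor therefore equals $\mathbb E\langle\psi(O),\psi(O\widetilde O)\rangle=\mathbb E\langle\mathcal T,\widetilde O\cdot\mathcal T\rangle$. It remains to prove

$$\sum_{|J|=j}\mathbb E\|\varphi_J\|_F^2\le C_ks^{-k-j}\vartheta^j,\qquad j\le2k. \tag{A.3}$$

For antisymmetric $A\in\mathbb R^{m\times m}$, let $\mathcal D_{\alpha,A}$ be differentiation along $O_\alpha\mapsto e^{xA}O_\alpha$. Apply Jensen's inequality, and then the Poincaré inequality once for each $\alpha\in J$. This bounds the left side of (A.3) by

$$(C/m)^j\sum\mathbb E\|\mathcal D_{\alpha_1,A_1}\cdots\mathcal D_{\alpha_j,A_j}\varphi\|_F^2, \tag{A.4}$$

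where the $\alpha_i$ are distinct and each $A_i$ runs over an orthonormal basis.

Put $M_O=O\cdot M$, $w=\|M\|$, $A^L_\alpha=U_\alpha AU_\alpha^\top$ and $A_\alpha^R=V_\alpha AV_\alpha^\top$. For $\alpha\ne\beta$,

$$\mathcal D_{\alpha,A}(O\cdot Y)=A_\alpha^LM_O-M_OA_\alpha^R,\qquad \mathcal D_{\alpha,A}\mathcal D_{\beta,B}(O\cdot Y)=-A_\alpha^LM_OB_\beta^R-B_\beta^LM_OA_\alpha^R .$$

Derivatives in three distinct blocks vanish. For every matrix $E$,

$$\sum_{\alpha,A}\langle E,\mathcal D_{\alpha,A}(O\cdot Y)\rangle^2\le4w^2\|E\|_F^2,\qquad \sum_{\alpha\ne\beta,A,B}\langle E,\mathcal D_{\alpha,A}\mathcal D_{\beta,B}(O\cdot Y)\rangle^2\le4mw^2\|E\|_F^2 .$$

The first bound is Bessel's inequality. For the second, the sum over $A,B$ only increases if both run over all elementary $m\times m$ matrices. Hence

$$\sum_{A,B}\langle E,A_\alpha^LM_OB_\beta^R\rangle^2\le\|U_\alpha^\top EV_\beta\|_F^2\,\|U_\alpha^\top M_OV_\beta\|_F^2\le mw^2\|U_\alpha^\top EV_\beta\|_F^2 .$$

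By the chain rule, each derivative in (A.4) is a sum over partitions of $\{1,\dots,j\}$ into $i$ pairs and $j-2i$ singletons. Apply the two bounds to the corresponding arguments of $\nabla^{k+j-i}g$, and use (A.1). One partition contributes at most

$$C_ks^{-k-j}m^{-j}w^{2(j-2i)}(mw^2)^i=C_ks^{-k-j}(w^2/m)^{j-i}\le C_ks^{-k-j}\vartheta^j,$$

since $j-i\ge j/2$. This proves (A.3). ∎

### B. Two bounds on derivatives

From now on $N$ is large, $n\le C_0N$, $r\le2N^{1-\delta}$, and

$$\vartheta=N^{-\delta/400},\qquad t=N^{-\varepsilon},\qquad 0<\varepsilon<\delta/400 .$$

Let $P$ be a deterministic $n\times n$ matrix whose singular values are bounded above and below by positive constants. Let $s$ be a small constant multiple of $t$, so that $tPP^\top\succeq2sI$ and $\vartheta\le s\le1$. Define

$$F(W)=\mathbb E_G\,h\big(P(W+\sqrt t\,G)\big).$$

Then $F(W)=\mathbb E_{G_0,G_1}g(Y)$, where in this section

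$$Y=PW+(tPP^\top-2sI)^{1/2}G_0+\sqrt s\,G_1 .$$

The entries of $W$ are independent with bounded moments. All but at most one have mean zero and variance $1-t$. Write $\partial_{aj}=\partial/\partial W_{aj}$. A *star* is a tensor $\sum_{a\le n}e_a^{\otimes d}$ or $\sum_{j\le N}e_j^{\otimes d}$ with $d\ge3$.

**Lemma B.1.**

*(i) Let $\mathcal T=\mathcal T^L\otimes\mathcal T^R\in(\mathbb R^n)^{\otimes k}\otimes(\mathbb R^N)^{\otimes k}$ be deterministic. Suppose that, up to the order of the factors, $\mathcal T^L$ is a product of a tensor $\mathcal A$ and stars, and $\mathcal T^R$ is a product of a tensor $\mathcal B$ and stars. If there are $v$ stars in all, then*

$$\|\langle\nabla^kF(W),\mathcal T\rangle\|_{L^2}\le C_ks^{-3k/2}(N\vartheta)^{v/2}\|\mathcal A\|_F\|\mathcal B\|_F .$$

*(ii) If at least $K$ of the column indices $j_1,\dots,j_k$ are equal, then*

$$\|\partial_{a_1j_1}\cdots\partial_{a_kj_k}F(W)\|_{L^2}\le C_ks^{-3k/2}\vartheta^{K/2}.$$

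*Proof.* By Jensen's inequality it suffices to bound the derivatives of $g$ at $Y$, with $P$ applied to every left factor. By (A.1), we may work on an event of overwhelming probability. Truncation and a net argument give $\|Y\|\prec\sqrt N$, so we assume $\|Y\|\le\sqrt N/\vartheta$.

*Step 1: the block system.* Put

$$Y'=(I-QQ^\top)Y,\qquad Z=Y^\top Q,\qquad b=\vartheta^4,\qquad m=\lceil N\vartheta^6\rceil\ge r .$$

For an offset $\omega\in(0,1]$, define the windows $I_0=[0,\omega b)$ and $I_i=[(i-1+\omega)b,(i+\omega)b)$ for $i\ge1$. At most $C\vartheta^{-5}$ of them meet $[0,1/\vartheta]$.

For $i\ge1$, let $U_i,V_i$ collect the left and right singular vectors of $Y'/\sqrt N$ with singular values in $I_i$. Let $V_0$ complete these $V_i$ to an orthonormal basis of $\mathbb R^N$. Let $U_0$ complete $Q$ and these $U_i$ to one of $\mathbb R^n$. Denote by $N_i$ the number of columns of $V_i$.

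If $N_i\ge2m$, choose $\lfloor N_i/m\rfloor-1$ mutually orthogonal $m$-dimensional subspaces of $\mathbb R^{N_i}$, all orthogonal to the range of $V_i^\top Z$. An orthonormal basis $H_\alpha$ of such a subspace defines the block $(U_iH_\alpha,V_iH_\alpha)$ if $i\ge1$, and $(0,V_0H_\alpha)$ if $i=0$. Also fill the range of $U_0$ with as many blocks $(U_\alpha,0)$ as fit. On each side, the space not covered by blocks has dimension at most $Cm\vartheta^{-5}\le CN\vartheta$.

Since $O^LQ=Q$ and $O^RZ=Z$, every $O$ fixes

$$Y^\sharp=QZ^\top+\sqrt N\sum_{i\ge1}(\min I_i)\,U_iV_i^\top .$$

Moreover $\|Y-Y^\sharp\|^2\le Nb^2\le\vartheta^2m$. Thus Lemma A.1 applies.

Let $\chi_\alpha$ be the Bernoulli($\vartheta$) variable indicating that $\widetilde O_\alpha$ is set to $I$. For $c_\alpha\ge0$ and integers $q\ge1$, induction on $q$ gives

$$\Big\|\sum_\alpha\chi_\alpha c_\alpha\Big\|_{L^q}\le\vartheta\sum_\alpha c_\alpha+q\max_\alpha c_\alpha . \tag{B.1}$$

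*Step 2: proof of (i).* The quantity $\langle\mathcal T,\widetilde O\cdot\mathcal T\rangle$ factorizes. The factors from $\mathcal A$ and $\mathcal B$ are at most $C\|\mathcal A\|_F^2$ and $\|\mathcal B\|_F^2$ in absolute value. A left star contributes $\sum_{a,c}(P^\top\widetilde O^LP)_{ac}^d$, which is at most $C\sum_{a,c}|(P^\top\widetilde O^LP)_{ac}|^3$ in absolute value.

Write $\widetilde O^L=\Pi+H$, where $\Pi$ projects onto the uncovered space and the blocks with $\chi_\alpha=1$. Then $\sum_{a,c}|(P^\top\Pi P)_{ac}|^3\le C\operatorname{rank}\Pi$. By (B.1), this is $O(N\vartheta)$ in every $L^q$.

Given $\chi$, each entry of $P^\top HP$ is a sum of independent centered variables. By (A.2), it is sub-Gaussian with variance proxy $C/m$. Hence $\sum_{a,c}|(P^\top HP)_{ac}|^3$ is $O(N^2m^{-3/2})=O(N\vartheta)$ in every $L^q$.

The same argument applies to right stars. Hölder's inequality and Lemma A.1 prove (i).

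*Step 3: one column is spread over the windows.* Fix the repeated column $j$. Put $x_i=V_i^\top e_j$, and let $x_i^\parallel$ be its projection onto the range of $V_i^\top Z$. We claim that, for a suitable $\omega=\omega(Y')$, with overwhelming probability,

$$|x_i|^2\le N_i/N+\vartheta^6\ \text{ for all }i,\qquad |x_i^\parallel|^2\le\vartheta^6\ \text{ if }N_i\ge2m . \tag{B.2}$$

Let $A=Y'^\top Y'/N$, $R(z)=(A-z)^{-1}$ and $\eta=\vartheta^{54}$. Take $\operatorname{Im}z=\eta$ and $|z|\le C\vartheta^{-2}$. A superscript $(j)$ means that column or coordinate $j$ is removed. Let $y_j$ be the $j$th column of $Y'$, and let $\xi$ be any column of $Z$. The Schur complement formulas are

$$-\frac1{R_{jj}}=z+\frac zN\,y_j^\top\Big(\frac{Y'^{(j)}Y'^{(j)\top}}N-z\Big)^{-1}y_j,\qquad \xi^\top Re_j=R_{jj}\Big(\xi_j-\frac1Ny_j^\top Y'^{(j)}R^{(j)}\xi^{(j)}\Big).$$

For a vector $x$ of independent centered entries with bounded moments, and for $c,C'$ independent of $x$, one has $c^\top x\prec|c|$ and $x^\top C'x-\mathbb E_x\,x^\top C'x\prec\|C'\|_F$. Also, removing a column changes the trace of the left resolvent times a bounded matrix by $O(1/\eta)$. See [3] for these facts. The possible exceptional entry of $W$ perturbs one column by a vector of norm $\prec1$, which is within the errors below.

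Since $\|R\|\le1/\eta$, the first formula gives $R_{jj}-R_{ll}\prec\vartheta^{-2}\eta^{-3}N^{-1/2}\le\vartheta^{36}$ for all $l$. In the second, the vector $N^{-1}Y'^{(j)}R^{(j)}\xi^{(j)}$ is independent of column $j$ and has norm $\prec1/\eta$. Therefore

$$R_{jj}-N^{-1}\operatorname{tr}R\prec\vartheta^{36},\qquad |Z^\top Re_j|^2\prec r\eta^{-4}\le N\vartheta^{14}. \tag{B.3}$$

A polynomial net makes these bounds simultaneous in $z$.

Let $J_i=\{x^2:x\in I_i\}$ for $i\ge1$, and $J_0=(-1,\omega^2b^2)$. Put

$$f_i(\lambda)=\frac1\pi\int_{J_i}\operatorname{Im}\frac1{\lambda-x-\mathrm i\eta}\,dx .$$

Then $|f_i-\mathbb 1_{J_i}|\le\rho$, where $\rho(\lambda)=\min\{1,\eta/\operatorname{dist}(\lambda,\bigcup_i\partial J_i)\}$.

For $\lambda,E\ge0$ we have $|\lambda-E|\ge(\sqrt\lambda-\sqrt E)^2$. Thus $\rho(\lambda)\le\eta^{1/3}$ unless $\sqrt\lambda$ is within $\eta^{1/3}$ of a point $(i+\omega)b$. The average of $\rho(\lambda)$ over $\omega$ is therefore at most $3\eta^{1/3}/b=3\vartheta^{14}$. Hence we can choose $\omega$, as a measurable function of $Y'$, such that

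$$\rho(A)_{jj}+N^{-1}\operatorname{tr}\rho(A)\le7\vartheta^{14}.$$

Now $V_iV_i^\top=\mathbb 1_{J_i}(A)$, and the relevant $J_i$ have length at most 2. Integrating (B.3) gives the first part of (B.2), as well as

$$|Z^\top V_ix_i|^2\le2|Z^\top f_i(A)e_j|^2+2\|Z\|^2\rho(A)_{jj}\prec N\vartheta^{14}. \tag{B.4}$$

Condition on everything except $Q^\top G_1$. This fixes $Y'$, $\omega$, $V_i$ and $x_i$. The matrix $V_i^\top Z$ then has independent Gaussian entries of variance $s$, with some means. Assume $x_i\ne0$ and $r\ge1$, and use an orthonormal basis of $\mathbb R^{N_i}$ that starts with $x_i/|x_i|$. Let $a^\top$ be the first row of $V_i^\top Z$ in this basis, and $Z_\flat$ the matrix of the other rows. Then

$$|x_i^\parallel|^2=|x_i|^2\,a^\top(aa^\top+Z_\flat^\top Z_\flat)^{-1}a\le|x_i|^2\,a^\top(Z_\flat^\top Z_\flat)^{-1}a=\frac{|Z^\top V_ix_i|^2}{d^2},$$

where $d$ is the distance from $Z_\flat a/|a|$ to the space $Z_\flat(a^\perp)$.

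Given $a$ and the restriction of $Z_\flat$ to $a^\perp$, the variable $d^2/s$ is noncentral chi-squared with $N_i-r\ge m$ degrees of freedom. So $d^2\ge sm/2$ with overwhelming probability. By (B.4), $|x_i^\parallel|^2\prec\vartheta^7$. This proves (B.2).

*Step 4: proof of (ii).* In each window with $N_i\ge2m$, choose the subspaces of Step 1 so that $x_i-x_i^\parallel$ lies in their sum and has components of equal length. This is achieved by a rotation of the orthogonal complement of the range of $V_i^\top Z$. By (B.2), every block has $|V_\alpha^\top e_j|^2\le C\vartheta^6$. The uncovered part of $e_j$ has squared norm at most $C\vartheta^6\cdot\vartheta^{-5}$.

By (B.1) and (A.2), $e_j^\top\widetilde O^Re_j$ is $O(\vartheta+m^{-1/2})=O(\vartheta)$ in every $L^q$. For the tensor in (ii), $|\langle\mathcal T,\widetilde O\cdot\mathcal T\rangle|\le C|e_j^\top\widetilde O^Re_j|^K$. Lemma A.1 completes the proof. ∎

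### C. Amplification by rotations of the observations

We need a form of the cumulant expansion; compare [14, 16].

**Lemma C.1.** *Let $y$ have bounded moments. Let $\Lambda(\phi)=\sum_{i\le4}\int\phi^{(i)}d\sigma_i$, where the signed measures $\sigma_i$ have bounded absolute moments of all orders $q\ge0$. For $K>4$ there are bounded constants $c_k$, and a variable $\tilde y$ with bounded moments, such that*

$$\Big|\Lambda(\phi)-\sum_{k<K}c_k\,\mathbb E\phi^{(k)}(y)\Big|\le C\,\mathbb E|\phi^{(K)}(\tilde y)|$$

*for all smooth $\phi$ whose derivatives grow at most polynomially.*

*Proof.* Choose the $c_k$ so that the difference vanishes on polynomials of degree less than $K$. This is a triangular linear system. Subtract from $\phi$ its Taylor polynomial at zero. The integral form of the remainder bounds the difference by the integral of $|\phi^{(K)}|$ against a positive measure with bounded mass and moments. Add a unit mass at zero and normalize. ∎

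Now let all entries of $W$ be i.i.d., with mean zero, variance $1-t$ and bounded moments. Put $u_*=\lceil2400/\delta\rceil$, so that $\vartheta^{u_*/2}\le N^{-3}$. Fix $K=K(\delta)$ with $\vartheta^{K/2}\le N^{-u_*-10}$.

All derivatives below have order at most $(u_*+3)K$. We write $x\lesssim y$, or $x=O_*(y)$, if $|x|\le Cs^{-C_*}y$, where $C_*$ depends only on $\delta$.

A *diagram* $\Gamma$ is a bipartite multigraph with $v$ row vertices of degree at least 3, $u$ column vertices of degree at least 1, and $k$ edges. Its *excess* is $k-2v$. Give the column vertices distinct labels in $\{1,\dots,N\}$, and define

$$\mathcal V(\Gamma)=\sum_{a_1,\dots,a_v\le n}\mathbb E\Big[\prod_{\text{edges }e}\partial_{a(e)j(e)}\,F(W)\Big].$$

Here $a(e)$ and $j(e)$ are the labels of the endpoints of $e$. The row labels need not be distinct.

By exchangeability, $\mathcal V(\Gamma)$ does not depend on the column labels. Averaging over them produces a right tensor of squared norm $(N-u)!/N!$. Lemma B.1(i) then gives

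$$\mathcal V(\Gamma)\lesssim(N\vartheta)^{v/2}N^{-u/2}. \tag{C.1}$$

Let $\Gamma_k$ be the diagram with one row vertex, one column vertex and $k$ edges. Let $\Gamma_{k,k'}$ have one row vertex and two column vertices, of degrees $k$ and $k'$.

**Lemma C.2.** *If $\Gamma$ has $v\le u\le2$, at most $2K$ edges, and excess at least 3, then $N\mathcal V(\Gamma)\lesssim\vartheta^{1/2}$. Moreover,*

$$N\mathcal V(\Gamma_4)=3N\mathcal V(\Gamma_{2,2})+O_*(\vartheta^{1/2}).$$

*Proof.* The function $F$ is invariant under right rotations. So for $j\ne l$ it is annihilated by $L=\sum_c(W_{cl}\partial_{cj}-W_{cj}\partial_{cl})$.

Let $\Psi$ be a polynomial in the $\partial$'s. Commuting it with $L$ gives $(\mathcal L\Psi)F=-L\Psi F$. Here $\mathcal L$ is the derivation with $\mathcal L\partial_{cl}=\partial_{cj}$ and $\mathcal L\partial_{cj}=-\partial_{cl}$, which vanishes on the other columns.

Take expectations and apply Lemma C.1 with $\Lambda(\phi)=\mathbb E\,y\phi(y)$, where $y$ is an entry of $W$. We have $c_0=0$, and the two terms containing $c_1$ cancel. Thus

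$$\mathbb E(\mathcal L\Psi)F=-\sum_{i=2}^{K-1}c_i\sum_{c\le n}\mathbb E\big(\partial_{cl}^i\partial_{cj}-\partial_{cj}^i\partial_{cl}\big)\Psi F+O_*(N^{-9}). \tag{C.2}$$

The error bound follows from Lemma B.1(ii), provided that $\Psi$ is a sum of $O(N^{u_*})$ monomials.

Suppose a diagram $\Gamma$ has a column vertex $j$ of degree other than 2. Choose an edge $e$ at $j$ and move it to a new column $l$. Let $\Psi$ be the resulting polynomial, summed over the row labels. Then (C.2) reads

$$\mathcal V(\Gamma)=\sum_{e'}\mathcal V(\Gamma^{e'})+\sum_{\Gamma^+}O(1)\,\mathcal V(\Gamma^+)+O_*(N^{-9}). \tag{C.3}$$

In the first sum, $e'$ runs over the other edges at $j$, and $\Gamma^{e'}$ has both $e$ and $e'$ moved to $l$. This sum is empty if $j$ has degree 1. The second sum has boundedly many terms. Each $\Gamma^+$ has one new row vertex, of degree at least 3, joined to both $j$ and $l$.

Every diagram on the right of (C.3) therefore has exactly $u+1$ column vertices and at most $v+1$ row vertices. The excess is unchanged in $\Gamma^{e'}$ and is larger in $\Gamma^+$.

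Iterate (C.3) until $u=u_*$ or all column degrees equal 2. The inequality $v\le u$ is preserved. In the first case, (C.1) gives $\mathcal V\lesssim\vartheta^{u_*/2}\le N^{-3}$. In the second case $k=2u$, so the excess is even and

$$\mathcal V\lesssim\vartheta^{v/2}N^{-(k-2v)/4}. \tag{C.4}$$

An initial excess of at least 3 forces a final excess of at least 4. This proves the first assertion.

For $\Gamma_4$, one use of (C.3) gives $3\mathcal V(\Gamma_{2,2})$ together with diagrams having $v=u=2$ and excess at least 3. This proves the second. ∎

### D. Proofs of Theorems 2.2 and 2.3

The next lemma is the reverse heat flow of [12].

**Lemma D.1.** *Under Assumption 2.1 there is a law $\nu_0$ with mean zero, variance $1-t$ and bounded moments such that $\nu_0*\mathcal N(0,t)$ is within $O(N^{-10})$ of $\nu$, both in total variation and in its first four moments.*

*Proof.* Put $q_x=\sum_{i<L}(-x/2)^ip^{(2i)}/i!$ with $L=\lceil11/\varepsilon\rceil$. Let $\gamma_x$ be the $\mathcal N(0,x)$ density. Then

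$$\frac d{dx}(q_x*\gamma_x)=\frac{(-x/2)^{L-1}}{2(L-1)!}\,p^{(2L)}*\gamma_x .$$

Hence $\int(1+y^4)|q_t*\gamma_t-p|\,dy=O(t^L)$.

Write $q_t=p(1+t\psi)$ almost everywhere, with $\psi$ bounded in every $L^q(\nu)$. The negative part of $q_t$ is at most $|t\psi|^Lp$. Its normalized positive part therefore has bounded moments, mean $O(t^L)$ and variance $1-t+O(t^L)$.

Correct the mean and variance by an affine map. After convolution with $\gamma_t$, this changes the law by $O(t^{L-1/2})$ in total variation, and its first four moments by $O(t^L)$. ∎

**Proof of Theorem 2.2.** Enlarge the range of $Q$ to include the eigenvectors of the exceptional eigenvalues of $\Sigma$. This can only increase $d_Q$, and now $r\le2N^{1-\delta}$. Write $\Sigma^{1/2}=A\Sigma_*^{1/2}$, where $\Sigma_*$ has those eigenvalues replaced by 1. The matrix $A$ commutes with every orthogonal matrix that fixes $Q$, so $h(A\,\cdot)$ is invariant whenever $h$ is. We may thus assume $C_0^{-1}I\preceq\Sigma\preceq C_0I$.

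Take $\nu_0,\nu_0'$ from Lemma D.1. Following [16], let $W$ have i.i.d. entries of law $\tau\nu_0+(1-\tau)\nu_0'$, for $\tau\in[0,1]$. Define $D_\tau$ like $D$, with $(1-\tau)\mu$ in place of $\mu$. Put

$$\Phi(\tau)=\mathbb E\,h\big(\Sigma^{1/2}D_\tau(W+\sqrt t\,G)\big).$$

Up to $O(N^{-8})$, the two expectations to be compared are $\Phi(1)$ and $\Phi(0)$.

Use $F$ with $P=\Sigma^{1/2}D_\tau$. Gaussian integration by parts gives $\partial F/\partial\ell_a=\mathcal E_aF$, where

$$\mathcal E_a=\sum_j\mathcal E_{aj},\qquad \mathcal E_{aj}=W_{aj}\partial_{aj}+t\partial_{aj}^2 .$$

Differentiating the laws of the $W_{aj}$ and of the $\ell_a$, we obtain

$$\Phi'(\tau)=\sum_{a,j}\mathbb E\int F\big|_{W_{aj}=y}\,(\nu_0-\nu_0')(dy)-\frac\mu{8N}\sum_a\mathbb E(\mathcal E_a^2-2\mathcal E_a)F. \tag{D.1}$$

The derivatives of $F$ of order $k$ are $O(t^{-k/2})$ for every $P$. We may therefore discard the event $\max_a|\ell_a|>1$, which has exponentially small probability. We then condition on $D_\tau$.

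Apply Lemma C.1 to the first sum in (D.1). Here $c_0=c_1=c_2=0$, and

$$c_3=\frac{m_3-m_3'}6+O(N^{-10}),\qquad c_4=\frac\mu{24}+O(N^{-10}).$$

By Lemma B.1(ii), the sum equals $\sum_{k=3}^{K-1}c_kN\mathcal V(\Gamma_k)+O_*(N^{-8})$. By Lemma C.2 and (C.1), it equals

$$\frac{m_3-m_3'}6N\mathcal V(\Gamma_3)+\frac\mu8N\mathcal V(\Gamma_{2,2})+O_*(\vartheta^{1/2}). \tag{D.2}$$

For the second sum, write

$$\mathcal E_a^2-2\mathcal E_a=\sum_{j\ne l}\mathcal E_{aj}\mathcal E_{al}+\sum_j(\mathcal E_{aj}^2-2\mathcal E_{aj}).$$

In one variable, $\mathcal E1=0$, $\mathcal Ey=y$ and $\mathcal E(y^2+t)=2(y^2+t)$. So in Lemma C.1, the functional $\phi\mapsto\mathbb E\,\mathcal E\phi(y)$ has $c_0=c_1=0$ and $c_2=1$. The functional $\phi\mapsto\mathbb E(\mathcal E^2-2\mathcal E)\phi(y)$ has $c_0=c_1=c_2=0$.

Expand in each entry involved, and bound the remainders by Cauchy–Schwarz and Lemma B.1(ii). This gives

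$$\frac1N\sum_a\mathbb E(\mathcal E_a^2-2\mathcal E_a)F=(N-1)\Big[\mathcal V(\Gamma_{2,2})+\sum_{k+k'\ge5}O(1)\mathcal V(\Gamma_{k,k'})\Big]+\sum_{k\ge3}O(1)\mathcal V(\Gamma_k)+O_*(N^{-8}),$$

where $2\le k,k'<K$. By Lemma C.2 and (C.1), the right side is $N\mathcal V(\Gamma_{2,2})+O_*(\vartheta^{1/2})$.

The two terms containing $\Gamma_{2,2}$ cancel in (D.1). Since $m_3=m_3'$, we conclude that

$$|\Phi'(\tau)|\le Cs^{-C_*}N^{-\delta/800}.$$

The constant $C_*$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C_*\varepsilon\le\delta/4000$ and integrate over $\tau$. ∎

**Proof of Theorem 2.3.** Now $\mu=0$ and $P=I$. By (D.2), it suffices to prove $N\mathcal V(\Gamma_3)\lesssim\vartheta^{1/2}$.

Iterate (C.3). By (C.4), only final diagrams of excess 2 need attention. These have two row vertices of degree 3 and three column vertices of degree 2.

Call a row label *marked* if it is at most $r$, and *free* otherwise. A sum over one marked label is a left tensor of norm $\sqrt r$. By Lemma B.1(i), the terms with two marked labels contribute $O_*(N\cdot rN^{-3/2})=O_*(N^{-\delta})$ to $N\mathcal V$.

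In the other terms, fix the free labels and sum over the $w\in\{0,1\}$ marked ones. Let $k_0=6-3w$ be the number of edges at free rows. The free rows are exchangeable, and $F$ is invariant under their rotations. Hence (C.2) and (C.3) hold with the roles of free rows and columns exchanged. Their remainders still contain $K$ derivatives in one entry, so Lemma B.1(ii) applies.

Each step now adds one distinctly labelled free row. It also adds at most one column vertex, which has degree at least 3 and is summed over all labels. Suppose there are $u$ free rows and $v$ added columns. Average over the labels of the free rows and of the three original columns. Lemma B.1(i) bounds the value by

$$O_*\big(r^{w/2}N^{-3/2}N^{-u/2}(N\vartheta)^{v/2}\big).$$

Stop when $u=u_*$ or when all free rows have degree 2. In the first case $v\le u$, and the contribution to $N\mathcal V$ is $O_*(N^{-1})$. In the second case, if the added columns have degrees $d_1,\dots,d_v$, then $2u=k_0+\sum_id_i$ and the value is

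$$O_*\big(r^{w/2}N^{-3/2}N^{-k_0/4}N^{-\sum_i(d_i-2)/4}\big).$$

If an initial free row has odd degree, then $v\ge1$, because steps that add no column only split off pairs of edges. Multiplying by $N$ and by the number of choices of free labels gives these contributions:

- one marked and one free row: $N^2r^{1/2}N^{-3/2}N^{-3/4}N^{-1/4}=(r/N)^{1/2}$;
- two distinct free rows: $N^3N^{-3/2}N^{-3/2}N^{-1/4}=N^{-1/4}$;
- one free row of degree 6: $N^2N^{-3/2}N^{-3/2}=N^{-1}$.

Each is at most $\vartheta^{1/2}$. ∎

### E. Proofs of Proposition 2.4 and Theorem 3.1

**Proof of Proposition 2.4.** The entries $S_{ac}$ of $S_n$ with $a,c\le r$ are invariant statistics. Put $\zeta_a=\sqrt N(S_{aa}-1)$. These variables are i.i.d., asymptotically normal, and have bounded moments.

(i) We have $\mathbb E\zeta_a^3=(m_6-3m_4+2)/\sqrt N$ and $\operatorname{Var}\zeta_a^3\to15(m_4-1)^3>0$. By Lyapunov's theorem, $r^{-1/2}\sum_{a\le r}\zeta_a^3$, once centered, has the same normal limit under both laws. Its two means differ by $(m_6-m_6')\sqrt{r/N}$, which stays away from zero.

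(ii) The statistic $\sum_{a<c\le r}(\sqrt NS_{ac})^3$ has mean $\binom r2m_3^2/\sqrt N$. Given row $a$, a summand has conditional mean $m_3N^{-3/2}\sum_jX_{aj}^3$, whose variance is $O(N^{-2})$. So the statistic has variance $O(r^2+r^3N^{-2})=O(r^2)$. Chebyshev's inequality separates the two laws.

(iii) The average $r^{-1}\sum_{a\le r}\zeta_a^2$ converges in probability to $m_4-1$. ∎

**Proof of Theorem 3.1.** Under $H_0$, the matrix $\Sigma^{1/2}$ commutes with $\mathcal Z_0$ and with all orthogonal matrices that fix $Q$. Since Haar measure is invariant under conjugation, $\mathbb P(\hat p\le\alpha\mid X)$ is an invariant function of $X$.

Suppose a random matrix $\widetilde X$ satisfies $\widetilde X^V\overset{D}{=}\widetilde X$ for every $V$. Then $\widetilde X,\widetilde X^{V_1},\dots,\widetilde X^{V_L}$ are exchangeable, so the rejection probability under $\widetilde X$ is exactly $\lfloor\alpha(L+1)\rfloor/(L+1)$. It suffices to find such an $\widetilde X$ with $d_Q(X,\widetilde X)\to0$.

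In case (b), Theorem 2.3 lets us replace $\nu$ by a mixture of two centered Gaussian laws with the same second and fourth moments. In both cases, Theorem 2.2(ii) then lets us replace $X$ by $DG$.

Put $\Delta=D^2-I$. In a basis $(Q,Q_\perp)$, write its blocks as $\Delta_{11},\Delta_{21},\Delta_{22}$. We have $\mathbb E(\operatorname{tr}\Delta_{22})^2=O(1)$ and $\mathbb E\operatorname{tr}\Delta^4=O(1/N)$. Outside an event of arbitrarily small probability, for a suitable constant $C$,

$$\|\Delta\|\le N^{-1/2}\log N,\qquad|\operatorname{tr}\Delta_{22}|\le C,\qquad\operatorname{tr}\Delta_{22}^4\le C/N. \tag{E.1}$$

Given $\Delta$, let $\widetilde X$ have i.i.d. centered Gaussian columns with covariance $\operatorname{diag}(I+\Delta_{11},I+\Delta_{22})$. It has the required symmetry.

Fix $\Delta$ satisfying (E.1). Multiplying the first block of rows by $(I+\Delta_{11})^{-1/2}$ does not change $d_Q$. The two covariance matrices become $I+E_1$ and $I+E_0$, where

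$$E_i=\begin{pmatrix}0&iH^\top\\ iH&\Delta_{22}\end{pmatrix},\quad i\in\{0,1\},\qquad\operatorname{rank}H\le r,\qquad\|H\|\le2\|\Delta\| .$$

Average each law over Haar rotations $O\in SO(n-r)$ of the second block. This preserves the expectations of invariant functions. Let $L_i$ be the resulting density with respect to the law of $G$. With $\bar O=\operatorname{diag}(I,O)$, a Gaussian integral gives

$$\mathbb E\,L_i(G)L_j(G)=\mathbb E_O\det(I-E_i\bar OE_j\bar O^\top)^{-N/2}=\mathbb E_O\exp\Big(\frac N2\sum_{q\ge1}\frac{\operatorname{tr}(E_i\bar OE_j\bar O^\top)^q}q\Big).$$

Let $\Xi(O)$ be the integrand for $i=j=0$. For the other pairs $(i,j)$, the terms with $q\ge2$ change by $O(Nr\|\Delta\|^4)=o(1)$ in total, uniformly in $O$. The term with $q=1$ changes only if $i=j=1$, and then by $\beta(O)=N\operatorname{tr}(H^\top OH)$. Therefore

$$\mathbb E(L_1-L_0)^2=\mathbb E_O\big[\Xi\cdot\big(e^{\beta+o(1)}-2e^{o(1)}+1\big)\big]. \tag{E.2}$$

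By (E.1), $\|\Delta_{22}O\Delta_{22}\|_F^2\le\operatorname{tr}\Delta_{22}^4\le C/N$. So the terms of $\log\Xi$ with $q\ge2$ have a bounded sum. The term with $q=1$ has gradient $O(\sqrt N)$ and mean $N(\operatorname{tr}\Delta_{22})^2/(2(n-r))=O(1)$. By (A.2), $\mathbb E\,\Xi^2=O(1)$.

The function $\beta$ has mean zero and gradient $O(\sqrt r\log^2N)=o(\sqrt N)$. By (A.2) again, $\mathbb E(e^\beta-1)^2\to0$. Cauchy–Schwarz shows that (E.2) tends to zero, uniformly over $\Delta$ satisfying (E.1). Integrating over $\Delta$ gives $d_Q(DG,\widetilde X)\to0$. ∎

## References

1. Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35.
2. Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.
3. Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
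4. Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. *Ann. Statist.* 50.
5. Benigni, L. and Lopatto, P. (2026). Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419.
6. Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164.
7. Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* 350.
8. Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*
9. Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
10. Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
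11. Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
12. Erdős, L., Péché, S., Ramírez, J. A., Schlein, B. and Yau, H.-T. (2010). Bulk universality for Wigner matrices. *Comm. Pure Appl. Math.* 63.
13. Hu, Y., Yang, Q. and Han, X. (2024). Generalized linear spectral statistics of high-dimensional sample covariance matrices and its applications. arXiv:2406.05811.
14. Khorunzhy, A. M., Khoruzhenko, B. A. and Pastur, L. A. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37.
15. Knowles, A. and Yin, J. (2013). Eigenvector distribution of Wigner matrices. *Probab. Theory Related Fields* 155.
16. Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
17. Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15.
18. Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press.
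19. Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18.
20. Silverstein, J. W. (1989). On the eigenvectors of large dimensional sample covariance matrices. *J. Multivariate Anal.* 30.
21. Silverstein, J. W. (1990). Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. *Ann. Probab.* 18. See also [20].
22. Tao, T. and Vu, V. (2012). Random covariance matrices: universality of local statistics of eigenvalues. *Ann. Probab.* 40.
23. Tao, T. and Vu, V. (2012). Random matrices: universal properties of eigenvectors. *Random Matrices Theory Appl.* 1.
24. Wang, Z., Yang, Q. and Han, X. (2026). Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538.
25. Yang, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.
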